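# A note on the classical and quantum cost of listing a causal ordering in bounded memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Gonçalves and Porto, following Nayak, compute the causal ordering of a structure with $n$ variables and $m$ variable appearances in time $O(nm)$. Their method needs only $O(n\log n)$ bits of working memory. We show, with no complexity assumption, that this time is optimal up to a factor $n^{o(1)}$ among classical algorithms with near-linear memory, and we determine how many input probes a quantum algorithm can save. In our model the input is read-only, and each causal dependency is printed exactly once, in any order, on a write-only output. Let $n\le m\le n^2$, and let the memory $M$ satisfy $\log n\le M\le m/\Lambda$, where $\Lambda=2^{\Theta((\log n)^{3/4})}$. Then a randomized algorithm needs $n^2(m/M)/\Lambda$ probes in the worst case, and a quantum algorithm needs $n^2\sqrt{m/M}/\Lambda$. Both bounds hold for triangular structures, on which they are attained up to $n^{o(1)}$ once $M$ exceeds a constant times $n\log n$.

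## 1. Introduction

Simon's causal ordering records which variables of a system of equations depend on which others [2]. For instance, the equations $f_1(x_1)$, $f_2(x_1,x_2)$, $f_3(x_1,x_3)$, $f_4(x_2,x_3,x_4)$ give five dependencies. One of them, $(x_1,x_4)$, holds for two reasons, through $x_2$ and through $x_3$, and is to be reported once.

Gonçalves and Porto [1] recommend an algorithm due to Nayak [3]. It matches equations to variables and then runs a depth-first search from every variable. With $n$ variables and $m$ variable appearances, the two phases take time $O(\sqrt n\,m)$ and $O(nm)$. They conclude that the second phase dominates, and they propose the method for models with about a million equations.

Can $O(nm)$ be improved? On dense structures fast matrix multiplication does improve it, but the usual algorithm keeps $n\times n$ tables. Nayak's algorithm keeps a few words per variable if it prints dependencies as it finds them. For very large models, the question is what can be done with that much memory.

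In this note we state the problem with a memory bound (§2). Our main contribution (§3) is an unconditional lower bound for listing the dependencies, for every density and for both classical and quantum algorithms. We then give algorithms that meet it (§4). With memory $n^{1+o(1)}$ and $m\ge n^{1+\Omega(1)}$, the best possible number of probes is $nm$ classically and $n^{3/2}\sqrt m$ quantumly, up to factors $n^{o(1)}$.

### 1.1. Informal Preliminaries

The standard way to bound time in terms of memory is to cut a computation into short segments and show that no segment can print many correct outputs. For the structures we build, this is false. A single variable appearance can certify a huge number of dependencies, and a listing algorithm never has to assert that a dependency is absent.

The expensive part is making sure that a dependency is not printed again for another reason. To measure this, we give each candidate pair a number of possible reasons. Its sign is $+1$ if an odd number of them hold, and $-1$ otherwise. The signs of the true dependencies have a positive bias, because the even number zero is excluded. A short segment leaves some reason unexamined for almost every pair it prints, so the signs of its output nearly cancel. Many segments are therefore needed to accumulate the bias.

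### 1.2. Related Work

**Lower bounds.** The segment method is due to Borodin and Cook [4]. The closest published bounds known to us concern Boolean multiplication of $n\times n$ matrices, which is a special case of transitive closure. Abrahamson [5] proves $\Omega(n^{3.5}/M)$ for $M=\Omega(n)$. Improving on Klauck, Špalek and de Wolf [6], Beame, Kornerup and Whitmeyer [7] prove $\Omega(n^3/\sqrt M)$ classically and $\Omega(n^{2.5}/M^{1/4})$ quantumly, for output schedules that do not depend on the input.

For dense inputs and near-linear memory, these results give exponents $2.5$ and $2.25$. Ours are $3$ and $2.5$, and both are optimal. Moreover, those results have the algorithm print the whole matrix. We ask only for its nonzero entries, on a schedule that may depend on the input.

Over fields, Abrahamson [8] proves $\Omega(n^4/M)$ for inversion and for products of three matrices, and [7] extends this to quantum algorithms. Our structures borrow the shape of a triple product with fixed outer factors. The algebraic bounds themselves do not transfer, since a causal ordering contains no numerical values.

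**Tools.** Lemma 1 is a routine random expander construction. Our signs come from the familiar fact that OR has nonzero correlation with parity. The quantum half of Lemma 5 adapts Zhandry's recording technique [9], which Hamoudi and Magniez [10] and then [7] applied to memory-bounded computation. The quantum algorithm in §4 is a batched form of the graph search of Dürr, Heiligman, Høyer and Mhalla [11].

## 2. The Causal Ordering Problem in Bounded Memory

We use the terminology of [1]. Only the pattern of variable appearances matters here. Logarithms are binary, and $[a]=\{1,\dots,a\}$.

**Def. 1.** A **complete structure** $\mathcal S(\mathcal E,\mathcal V)$ has equally many equations and variables, and every set of equations involves at least as many variables as it has members. Its **density** $|\mathcal S|$ is the number of variable appearances. It is **triangular** if, for every $i$, the $i$-th equation contains the $i$-th variable and no later one.

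**Def. 2.** A **total causal mapping** is a bijection $\varphi:\mathcal E\to\mathcal V$ that sends each equation to one of its variables. Its **causal graph** has an arc $x\to y$ whenever $x\ne y$ appears in $\varphi^{-1}(y)$. A pair $(x,y)$ of distinct variables is a **causal dependency** if this graph has a path from $x$ to $y$.

Every complete structure has such a mapping, and all mappings give the same dependencies [1, 3]. Every acyclic digraph, numbered in topological order, is the causal graph of a triangular structure. The density is then the number of vertices plus the number of arcs.

**Problem 1.** Given a complete structure, print each of its causal dependencies exactly once, in any order, and no other pair.

An algorithm that prints the dependency matrix entry by entry solves Problem 1 if we discard the zeros. Our lower bounds therefore cover that format too.

The input consists of the sorted list of variables of each equation and the sorted list of equations of each variable. A **probe** returns the length of one list or one of its entries.

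**Def. 3.** A **deterministic algorithm with memory $M$** has $2^M$ states. At each step, the state determines a probe. The state and the answer then determine the next state and a list of pairs to print. These rules may depend arbitrarily on the step number and on the size bounds of the input. A **randomized** algorithm is a distribution over deterministic ones. We call both kinds **classical**.

**Def. 4.** A **quantum algorithm with memory $M$** has $M$ qubits. It alternates probes
$$|\text{address}\rangle|y\rangle\mapsto|\text{address}\rangle|y\oplus\text{answer}\rangle$$
with arbitrary input-independent quantum operations, which may include measurements. Each operation returns an $M$-qubit state and a classical list of pairs to print.

In both models, printed pairs cannot be read back and all scratch storage counts as memory. Computation between probes is free, so a lower bound on probes is also a lower bound on running time. Throughout, we put
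$$\theta=1\ \text{ for classical algorithms},\qquad \theta=\tfrac12\ \text{ for quantum algorithms}.$$

## 3. Hard Structures and their Complexity

Fix integers $r\ge1$ and $q\ge16r$. Put $\nu=q^r$, $U=[\nu]$ and $L=16r$, and let $N\le\nu^2$ be a power of $q$. The values are chosen in Appendix D.

### 3.1. Grids at All Scales

An algorithm may treat together pairs that share a cause, pairs that share an effect, or any other collection. We first build partitions of $U\times U$ such that every large collection is spread out by at least one of them. A map $U\to[a]$ is *balanced* if all its fibres have size $\nu/a$.

**Lemma 1.** *For each $a\in\{1,q,\dots,q^r\}$ there are balanced maps $h^a_1,\dots,h^a_L:U\to[a]$ with the following property. Say that $Y\subseteq[L]\times[a]$ **captures** $s\in U$ if $(\lambda,h^a_\lambda(s))\in Y$ for at least $L/2$ indices $\lambda$. Then every $Y$ with $|Y|\le a/q$ captures at most $|Y|$ elements.*

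**Proof.** Random balanced maps have this property. See Appendix A. □

**Def. 5.** A **scale** is a power $a$ of $q$ such that both $a$ and $b=N/a$ lie in $[\nu]$. A **grid** is a triple $(a,\lambda,\mu)$, where $a$ is a scale and $\lambda,\mu\in[L]$. It has $N$ **cells** $(a,\lambda,\mu,\alpha,\beta)$, with $\alpha\in[a]$ and $\beta\in[b]$. A pair $(s,t)\in U\times U$ **lies in** this cell if $h^a_\lambda(s)=\alpha$ and $h^b_\mu(t)=\beta$.

Let $R\le(r+1)L^2$ be the number of grids. Each pair lies in exactly one cell of each grid, and each cell holds exactly $\nu^2/N$ pairs.

**Lemma 2.** *Any $N$ distinct pairs together occupy more than $N/q^2$ cells.*

**Proof.** If they occupied fewer, then at each scale almost all of them would have their first or their second coordinate in a small set. Comparing consecutive scales gives a contradiction. See Appendix B. □

### 3.2. The Structures

Fix an integer $1\le w\le\nu^2/N$. In each cell, choose $w$ of its pairs, number them, and call them the **switches** of that cell. Switches of different grids are distinct objects.

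Each cell $c$ receives a bit $z_c$ and a position $\sigma_c\in[w]$. Its $i$-th switch is **on** if $(z_c,\sigma_c)=(1,i)$, and **off** otherwise.

**Def. 6.** The structure $\mathcal S_{z,\sigma}$ has the following causal graph. There is a *source* $x_s$ for every $s\in U$ and a *target* $y_t$ for every $t\in U$. Each grid $(a,\lambda,\mu)$ has its own variables
$$A_\alpha\ (\alpha\in[a]),\qquad u_i,u_i',v_i,v_i'\ (i\in U),\qquad B_\beta\ (\beta\in[b]),$$
and the following arcs:

- $x_i\to A_{h^a_\lambda(i)}\to u_i$ and $v_i\to B_{h^b_\mu(i)}\to y_i$, for every $i\in U$;
- $u_i\to v_j$ and $u_i'\to v_j'$, for every switch $(i,j)$ of the grid that is on;
- $u_i\to v_j'$ and $u_i'\to v_j$, for every switch $(i,j)$ of the grid that is off.

Variables are numbered by layers in the order $x,A,u,v,B,y$, with each primed variable directly after its unprimed partner. Equations are numbered like their variables.

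These structures are triangular, so their causal mapping is known in advance. Simon's recursion finishes on them within six rounds.

**Lemma 3.** *The following hold.*

1. *$\mathcal S_{z,\sigma}$ has at most $8R\nu$ variables and density at most $12R\nu+2RNw$.*
2. *$(x_s,y_t)$ is a causal dependency if and only if $z_c=1$ for some cell $c$ in which $(s,t)$ lies.*
3. *The answer to each probe is either constant or determined by one fixed switch.*

**Proof.** (1) Besides the $2\nu$ sources and targets, each grid contributes at most $6\nu$ variables and $4\nu+2Nw$ arcs.

(2) A path from a source to a target stays within one grid. It avoids the primed variables, since $u_i'$ has no incoming arc and $v_j'$ has no outgoing arc. So it has the form $x_s\to A_\alpha\to u_i\to v_j\to B_\beta\to y_t$. Such a path exists exactly when some switch in the cell of $(s,t)$ is on.

(3) A switch $(i,j)$ puts exactly one of $u_i,u_i'$ into the equation of $v_j$, and the other into the equation of $v_j'$. Partners are numbered consecutively, and different switches of a grid use different pairs $(i,j)$. Flipping a switch therefore changes its own entries only, and changes no length or position in any sorted list. □

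### 3.3. Hardness of Listing

From now on all $z_c$ and $\sigma_c$ are independent and uniform. We identify $(x_s,y_t)$ with $(s,t)$ and ignore all other printed pairs. Let $D\subseteq U\times U$ be the set of dependencies, and put $\delta=2^{-R}$.

**Def. 7.** The **sign** $\chi(\pi)$ of a pair $\pi$ is $+1$ if an odd number of its $R$ cells have $z_c=1$, and $-1$ otherwise. For $O\subseteq U\times U$, let $\chi(O)=\sum_{\pi\in O}\chi(\pi)$. We call $O$ **skewed** if $\chi(O)>\delta|O|/2+N$.

In the next two lemmas, $k$ is a positive integer with
$$2^k\ge\nu^2\qquad\text{and}\qquad N\ge56\,kRq^2/\delta^2. \tag{1}$$

**Lemma 4.** *(a) A fixed set $O$ is skewed with probability at most $2^{-6k}$. (b) The probability that $\chi(D)\le\frac34\delta\nu^2$ is at most $1/q^2$.*

**Proof.** (a) Put $g=\lceil N/(Rq^2)\rceil$. By Lemma 2, among any $N$ pairs there are $g$ that lie in distinct cells of one grid. Remove such groups from $O$ until fewer than $N$ pairs remain.

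Within a group the signs are independent and uniform, as one sees by conditioning on the bits of the other grids. By Hoeffding's inequality, their sum exceeds $\delta g/2$ with probability at most $e^{-\delta^2g/8}\le e^{-7k}$. There are at most $\nu^2\le2^k$ groups. If none exceeds this threshold, then $O$ is not skewed.

(b) The $R$ bits of a pair have $2^{R-1}$ odd patterns and $2^{R-1}-1$ nonzero even patterns. By Lemma 3(2), each pair contributes $\delta$ to the expectation of $\chi(D)$. Contributions lie in $[-1,1]$, and those of two pairs with no common cell are independent. Each pair shares a cell with at most $R\nu^2/N$ pairs, so the variance is at most $R\nu^4/N$. Chebyshev's inequality bounds the probability by $16R/(\delta^2N)\le1/q^2$. □

Part (a) remains essentially true when the set is chosen by a short computation.

**Lemma 5.** *Let a deterministic or quantum computation start in a fixed basis state and make at most $kw^\theta/8$ probes to $\mathcal S_{z,\sigma}$. The set of pairs it prints is skewed with probability at most $4\cdot2^{-k}$.*

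**Proof.** Up to an exponentially small error, a deterministic computation learns fewer than $k$ bits of $z$, and the amplitudes of a quantum computation have degree below $k$ in $z$. Neither is enough to overcome Lemma 4(a). See Appendix C. □

We can now state the main result.

**Theorem 1.** *There is a constant $c_0$ such that the following holds for all large $n$, with $\Lambda=2^{c_0(\log n)^{3/4}}$. Let $n\le m\le n^2$ and $\log n\le M\le m/\Lambda$. Suppose an algorithm with memory $M$ solves Problem 1 with probability at least $1/2$ on every triangular structure with at most $n$ variables and density at most $m$. Then its worst-case number of probes is at least*
$$\frac{n^2}{\Lambda}\cdot\frac mM\quad\text{if it is classical},\qquad\qquad\frac{n^2}{\Lambda}\cdot\sqrt{\frac mM}\quad\text{if it is quantum}.$$

**Proof.** By Lemma 5, with high probability no short segment prints a skewed set. On a correct run the segments partition $D$, so Lemma 4(b) forces about $\delta\nu^2/N$ of them. See Appendix D. □

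**Corollary 1.** *Let $n\le m\le n^2$ and $M\ge\log n$. A classical algorithm with memory $M$ that solves Problem 1 as in Theorem 1 needs time $\Omega(n^2m/(\Lambda M))$. In particular, with memory $n^{1+o(1)}$ it needs time $n^{1-o(1)}m$.*

**Proof.** If $M\le m/\Lambda$, apply Theorem 1. Otherwise, take a chain of $\lfloor n/2\rfloor$ variables. It has density at most $m$ and $\Omega(n^2)$ dependencies to print. □

**Remark 1.** The proof uses the requirement that no pair be repeated. On $\mathcal S_{z,\sigma}$ one can read every switch once and print all pairs of every cell with $z_c=1$. This lists $D$ with $O(m)$ probes, printing each pair at most $R$ times. We do not determine the cost of Problem 1 when repetitions are allowed. Also, the constant $c_0$ from our proof is large, so Theorem 1 is an asymptotic statement.

## 4. Algorithms that Meet the Bound

The method of [1] fits in $O(n\log n)$ bits. The Hopcroft–Karp algorithm [12] stores a matching, search levels, a queue, a stack and one list pointer per vertex. Each subsequent depth-first search can print its discoveries and then forget them. By Corollary 1, no classical algorithm with memory $n^{1+o(1)}$ improves on its time by a polynomial factor. We now see what more memory and quantum probes can achieve.

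### 4.1. Processing Causes in Batches

**Proposition 1.** *Let $Cn\log n\le M\le n^2$, where $C$ is a sufficiently large constant. Problem 1 can be solved with memory $M$ by*

- *a deterministic algorithm that makes $O(\sqrt n\,m+n^2m/M)$ probes;*
- *a bounded-error quantum algorithm that makes $O(\sqrt n\,m+n^2\sqrt{m/M}\,\log n)$ probes.*

*For triangular structures, the term $\sqrt n\,m$ can be omitted.*

**Proof.** Compute a total causal mapping [12], and then the strong components of its causal graph in topological order [13]. This takes $O(\sqrt n\,m)$ probes and $O(n\log n)$ bits. It is unnecessary for a triangular structure.

Put $\kappa=\lfloor M/(2n)\rfloor$, and split the variables into $O(n/\kappa)$ batches of size at most $\kappa$. For one batch, give each component a $\kappa$-bit vector that initially marks the batch variables it contains. Visit the components in order. For each equation mapped into the current component, merge into the current vector the vectors of the components of that equation's variables.

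At the end, print $(x,y)$ whenever $x\ne y$ and $x$ is marked in the vector of the component of $y$. Each dependency is printed once, in the batch of its cause. A batch costs $O(m)$ probes, which gives the first bound.

For the second bound, consider an equation with $d$ variables. If $d\le\kappa$, read them all, at cost $d\le\sqrt{\kappa d}$. Otherwise, split its list into at most $\kappa$ pieces of length at most $\lceil d/\kappa\rceil$. In each piece, repeatedly use quantum search [14] to find a variable that would add a new mark, and merge its vector, until none is found.

There are at most $\kappa$ successful and $\kappa$ unsuccessful searches per equation. Each takes $O(\sqrt{d/\kappa}\log n)$ probes for error probability $n^{-4}$, and the whole algorithm makes $O(n^2)$ searches. An equation thus costs $O(\sqrt{\kappa d}\log n)$ probes. By Cauchy–Schwarz, a batch costs $O(\sqrt{\kappa nm}\log n)$. Summing over the batches gives the claim. □

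Since $\sqrt n\,m\le n^{3/2}\sqrt m$, the matching phase affects neither exponent when the memory is near-linear.

### 4.2. Running Time on Dense Structures

Proposition 1 counts probes. For $m=n^2$, the classical bound is also met in running time over a polynomial range of memory sizes. We use Le Gall's theorem [15] that a $p\times p$ matrix and a $p\times\lceil p^{0.3}\rceil$ matrix can be multiplied with $p^{2+o(1)}$ arithmetic operations. For Boolean matrices this gives time $p^{2+o(1)}$.

**Proposition 2.** *For fixed $0\le\eta\le0.15$, Problem 1 can be solved deterministically in time $n^{3-\eta+o(1)}$ with memory $n^{1+\eta+o(1)}$.*

**Proof.** Compute a mapping and its strong components in time $O(n^{2.5})$. Form an acyclic digraph with a node for each component and nodes $x^-,x^+$ for each variable. Its arcs are $x^-\to K\to x^+$ for $x$ in component $K$, and $x^+\to y^-$ for each causal arc $x\to y$ between different components. For $x\ne y$, the pair $(x,y)$ is a dependency exactly when $x^-$ reaches $y^+$. We store a topological order of this digraph and test its arcs by binary search in the input.

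Cut the order into slabs of $\lceil\sqrt n\rceil$ nodes. Use batches of $\lceil n^\eta\rceil$ starting nodes, with one bit vector per node as before. Process the slabs in order. The contribution of an earlier slab to the current one is a rectangular Boolean product, which takes time and memory $n^{1+o(1)}$. A batch needs $O(n)$ such products. Direct propagation inside the slabs adds time $n^{1.5+\eta+o(1)}$. Each of the $O(n^{1-\eta})$ batches therefore takes time $n^{2+o(1)}$. □

## 5. Conclusions

We have studied the cost of listing a causal ordering without repetitions, from read-only input to write-only output. The main points are the following.

- By Corollary 1, the time $O(|\mathcal V|\cdot|\mathcal S|)$ of [1] is optimal up to a subpolynomial factor, at every density, among classical algorithms with near-linear memory. In this setting transitive closure provably dominates the matching phase.
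- By Theorem 1 and Proposition 1, quantum algorithms with near-linear memory save a factor of $\sqrt{m/n}$ in probes and no more, up to $n^{o(1)}$, whenever $m\ge n^{1+\Omega(1)}$.
- By the same results, triangular structures have probe complexity $n^{2\pm o(1)}(m/M)^\theta$ for all $Cn\log n\le M\le m/\Lambda$.
- By Corollary 1 and Proposition 2, the optimal classical time on dense structures with memory $n^{1+\eta+o(1)}$ is $n^{3-\eta\pm o(1)}$, for $0\le\eta\le0.15$.

## References

[1] B. Gonçalves, F. Porto, A note on the complexity of the causal ordering problem, Artificial Intelligence 238 (2016); arXiv:1508.05804.

[2] H. Simon, Causal ordering and identifiability, in: Hood, Koopmans (eds.), Studies in Econometric Method, Wiley, 1953.

[3] P. P. Nayak, Causal approximations, Artificial Intelligence 70 (1994) 277–334.

[4] A. Borodin, S. Cook, A time-space tradeoff for sorting on a general sequential model of computation, SIAM J. Comput. 11 (1982) 287–297.

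[5] K. Abrahamson, A time-space tradeoff for Boolean matrix multiplication, FOCS 1990.

[6] H. Klauck, R. Špalek, R. de Wolf, Quantum and classical strong direct product theorems and optimal time-space tradeoffs, SIAM J. Comput. 36 (2007) 1472–1493.

[7] P. Beame, N. Kornerup, M. Whitmeyer, Quantum time-space tradeoffs for matrix problems, STOC 2024; arXiv:2401.05321.

[8] K. Abrahamson, Time-space tradeoffs for algebraic problems on general sequential machines, J. Comput. Syst. Sci. 43 (1991) 269–289.

[9] M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, CRYPTO 2019.

[10] Y. Hamoudi, F. Magniez, Quantum time-space tradeoff for finding multiple collision pairs, ACM Trans. Comput. Theory 15 (2023).

[11] C. Dürr, M. Heiligman, P. Høyer, M. Mhalla, Quantum query complexity of some graph problems, SIAM J. Comput. 35 (2006) 1310–1328.

[12] J. E. Hopcroft, R. M. Karp, An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs, SIAM J. Comput. 2 (1973) 225–231.

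[13] R. Tarjan, Depth-first search and linear graph algorithms, SIAM J. Comput. 1 (1972) 146–160.

[14] M. Boyer, G. Brassard, P. Høyer, A. Tapp, Tight bounds on quantum searching, Fortschr. Phys. 46 (1998) 493–505.

[15] F. Le Gall, Faster algorithms for rectangular matrix multiplication, FOCS 2012.

[16] R. O'Donnell, Analysis of Boolean Functions, Cambridge Univ. Press, 2014, Chapter 9.

## Appendix A. Proof of Lemma 1

*For each $a\in\{1,q,\dots,q^r\}$ there are $L$ balanced maps $U\to[a]$ such that every $Y$ with $|Y|\le a/q$ captures at most $|Y|$ elements.*

**Proof.** Choose the maps independently and uniformly among balanced maps. The empty set captures nothing. For $1\le y\le a/q$, a violation is witnessed by a set $Y$ of size $y$, by $y+1$ elements of $U$, and by $L/2$ indices for each of these elements. There are at most $(L\nu)^y(\nu2^L)^{y+1}$ possible witnesses.

For each $\lambda$, the set $\{s:(\lambda,h^a_\lambda(s))\in Y\}$ is a uniformly random subset of $U$ of a fixed size at most $\nu/q$. It contains $j$ prescribed elements with probability at most $q^{-j}$. A given witness is therefore valid with probability at most $q^{-L(y+1)/2}=\nu^{-8(y+1)}$.

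We have $L\le\nu$ and $2^L=16^{4r}\le\nu^4$. So the probability of any violation is at most $\sum_{y\ge1}\nu^{-(y+1)}<1$. □

## Appendix B. Proof of Lemma 2

*Any $N$ distinct pairs together occupy more than $N/q^2$ cells.*

**Proof.** Let $K$ be a set of at most $N/q^2$ cells. Call a pair *covered* if all its cells belong to $K$. We show that fewer than $N$ pairs are covered.

**One scale.** Fix a scale $a$, and let $b=N/a$. For each *column* $(\mu,\beta)\in[L]\times[b]$, put
$$K_{\mu\beta}=\{(\lambda,\alpha):(a,\lambda,\mu,\alpha,\beta)\in K\}.$$
Call the column *heavy* if $|K_{\mu\beta}|>a/q$, and *light* otherwise. There are at most $b/q$ heavy columns. Let $T_a\subseteq U$ be the set that they capture under the maps $h^b_\mu$. By Lemma 1, $|T_a|\le b/q$.

For $s\in U$, let $Y_s$ be the set of light columns $(\mu,\beta)$ such that $K_{\mu\beta}$ captures $s$ under the maps $h^a_\lambda$. Applying Lemma 1 to each light column gives
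$$\sum_s|Y_s|\le|K|\le N/q^2.$$
Hence $S_a=\{s:|Y_s|>b/q\}$ has at most $a/q$ elements.

Call a covered pair $(s,t)$ *exceptional at $a$* if $s\notin S_a$ and $t\notin T_a$. For such a pair, the column $(\mu,h^b_\mu(t))$ is light for more than half of the indices $\mu$. Each of these light columns belongs to $Y_s$, because the pair is covered. So $Y_s$ captures $t$. Since $|Y_s|\le b/q$, Lemma 1 leaves at most $|Y_s|$ choices of $t$ for each $s$. Thus at most $N/q^2$ pairs are exceptional at $a$.

**All scales.** The scales are consecutive powers of $q$, from some $a_0$ to some $a_1$. There are at most $r+1$ of them. A covered pair that is never exceptional satisfies $s\in S_a$ or $t\in T_a$ at every scale. By considering the largest scale with $t\in T_a$, if there is one, we see that the pair lies in one of the sets
$$S_{a_0}\times U,\qquad S_{qa}\times T_a\quad(a_0\le a<a_1),\qquad U\times T_{a_1}.$$

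Each of these at most $r+2$ sets has size at most $N/q$:

- For the first set, either $a_0=1$ and $S_{a_0}$ is empty, or $a_0=N/\nu$ and $|S_{a_0}|\,\nu\le N/q$.
- The last set is symmetric to the first.
- For the others, $|S_{qa}|\,|T_a|\le a\cdot b/q=N/q$.

The number of covered pairs is therefore at most $(r+1)N/q^2+(r+2)N/q\le5rN/q<N$. □

## Appendix C. Proof of Lemma 5

*A computation that starts in a fixed basis state and makes $\ell\le kw^\theta/8$ probes prints a skewed set with probability at most $4\cdot2^{-k}$.*

**Proof.** By Lemma 3(3), each probe with a nonconstant answer reads one switch.

**Deterministic computations.** Say that a probe *hits* cell $c$ if it reads switch number $\sigma_c$ of $c$. Any other probe to that cell finds its switch off, whatever $z_c$ is.

Fix $z$ and a set $I$ of $k$ step numbers. Consider those $\sigma$ for which the first $k$ cells to be hit receive their first hits exactly at the steps in $I$. All such $\sigma$ give the same run up to the last step of $I$. This follows by induction on the steps. A probe to a cell not yet hit is a hit exactly when its step belongs to $I$. For a cell already hit, $\sigma_c$ is known from the earlier part of the run.

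Thus $I$ determines $k$ distinct cells and their positions, an event of probability $w^{-k}$. Consequently,
$$\Pr[\text{at least }k\text{ cells are hit}]\le\binom\ell k w^{-k}\le(e/8)^k\le2^{-k}.$$

Now fix $\sigma$ instead. The computation is a decision tree that reads $z_c$ only when it hits $c$. A leaf at which fewer than $k$ bits have been read has probability at least $2^{-k}$, and it prints a fixed set. Conditioned on that leaf, the set is skewed with probability at most $2^k2^{-6k}$, by Lemma 4(a). The total probability is at most $2^{-k}+2^{-5k}$.

**Quantum computations.** Replace the operations by isometries, keeping their outputs and environments in additional registers that are measured at the end. Represent the random input by one register for each cell $c$, with basis $|z_c,\sigma_c\rangle$. Each of these registers starts in the uniform superposition $|\bot\rangle$. Probes are controlled by them, so measuring everything at the end gives the correct joint distribution of input and output.

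Let $\Pi_{\ge j}$ project onto the subspace in which at least $j$ cell registers are orthogonal to $|\bot\rangle$. Define $\Pi_{<j}$ and $\Pi_{=j}$ similarly. Input-independent operations commute with these projections.

A probe $Q$ is block diagonal with respect to the address. An address with a constant answer acts on no cell register. For an address that reads switch $i$ of cell $c$, the block is
$$V_0\otimes\mathrm{Id}+(V_1-V_0)\otimes|1,i\rangle\langle1,i|_c,$$
where the unitaries $V_0$ and $V_1$ write the two possible answers.

This block acts on one cell register only. It can raise the count only by taking that register from $|\bot\rangle$ to its orthogonal complement. That part of the block has norm at most
$$\|V_1-V_0\|\cdot|\langle1,i|\bot\rangle|\le\sqrt{2/w}.$$
Hence $\Pi_{\ge j}Q\,\Pi_{<j}=\Pi_{\ge j}Q\,\Pi_{=j-1}$, and this operator has norm at most $\sqrt{2/w}$.

Let $\psi_\tau$ be the state after $\tau$ probes, and put $p_{\tau,j}=\|\Pi_{\ge j}\psi_\tau\|$. Then $p_{\tau,0}=1$, and for $j\ge1$ we have $p_{0,j}=0$ and
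$$p_{\tau,j}\le p_{\tau-1,j}+\sqrt{2/w}\;p_{\tau-1,j-1}.$$
By induction, the final state $\psi$ satisfies
$$\|\Pi_{\ge k}\psi\|\le\binom\ell k(2/w)^{k/2}\le(e\sqrt2/8)^k\le2^{-k}. \tag{2}$$

It remains to treat $\Pi_{<k}\psi$. For each basis state $\xi$ of the registers other than the cell registers, let $f_\xi(z,\sigma)$ be the amplitude of $|\xi\rangle|z,\sigma\rangle$ in $\Pi_{<k}\psi$, multiplied by the square root of the number of pairs $(z,\sigma)$. Then $\sum_\xi\mathbb E|f_\xi|^2\le1$. Each $f_\xi$ is a sum of functions that depend on fewer than $k$ cells. For fixed $\sigma$, it therefore has degree below $k$ in $z$.

Bonami's lemma [16] states that a real polynomial $f$ of degree at most $k$ in independent uniform bits satisfies $\mathbb Ef^4\le9^k(\mathbb Ef^2)^2$. With Cauchy–Schwarz, this gives
$$\mathbb E\big[|f|^2\mathbf 1_E\big]\le3^k\sqrt{\Pr[E]}\;\mathbb E|f|^2$$
for every event $E$. The same holds for complex $f$, by treating real and imaginary parts separately.

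The state $\xi$ fixes the printed set. Let $E$ be the set of those $z$ for which that set is skewed, so that $\Pr[E]\le2^{-6k}$ by Lemma 4(a). Apply the inequality to $f_\xi(\cdot,\sigma)$, average over $\sigma$, and sum over $\xi$. The part of $\Pi_{<k}\psi$ with skewed output then has squared norm at most $(3/8)^k$.

Together with (2), the probability of a skewed output is at most
$$\big(2^{-k}+(3/8)^{k/2}\big)^2\le4\cdot2^{-k}.\qquad\square$$

## Appendix D. Proof of Theorem 1

*Under the hypotheses of Theorem 1, at least $n^2(m/M)^\theta/\Lambda$ probes are needed.*

**Proof.** Write $\Gamma$ for any factor of size $2^{O((\log n)^{3/4})}$ whose implied constant is absolute and independent of $c_0$.

**Choosing the parameters.** Put
$$r=\lceil(\log n)^{1/4}\rceil,\qquad R_0=(r+1)(16r)^2,$$
and let $q$ be the largest integer with $16R_0q^r\le n$. Then $R\le R_0=O((\log n)^{3/4})$ and $\log q=\Theta((\log n)^{3/4})$. In particular, $q\ge16r$ for large $n$. Since $(q+1)^r\le2q^r$, we obtain
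$$\frac n{32R_0}\le\nu\le\frac n{16R_0}.$$

Put $k=4M$, and let $N$ be the least power of $q$ that is at least $56\,kR_0q^24^{R_0}$. Then (1) holds, and $N\le\Gamma k$. Finally, put
$$W=\frac m{(32R_0)^2},\qquad w=\Big\lfloor\frac WN\Big\rfloor.$$

We have $W\le\nu^2$, because $m\le n^2$. If $c_0$ is large enough, then $M\le m/\Lambda$ implies $N\le2^{-R_0}W/8$. It follows that
$$N\le\delta\nu^2/8,\qquad1\le w\le\nu^2/N,\qquad w\ge\frac W{2N}\ge\frac m{\Gamma M}.$$
So the structures $\mathcal S_{z,\sigma}$ are well defined. By Lemma 3(1), they have at most $n/2$ variables and density at most $3n/4+2R_0W\le m$.

**Cutting the computation.** Put
$$\ell=\lfloor kw^\theta/8\rfloor\ge kw^\theta/16,\qquad J=\lfloor\delta\nu^2/(4N)\rfloor\ge\delta\nu^2/(8N).$$
Suppose the algorithm makes at most $J\ell$ probes. In the classical case, fix its random choices so that it succeeds with probability at least $1/2$ over $(z,\sigma)$. Cut the computation into $J$ segments of at most $\ell$ probes each. Let $O_j\subseteq U\times U$ be the set printed in segment $j$.

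Fix an input. The probability that $O_j$ is skewed is at most the sum, over all $2^M$ basis states, of the probability that segment $j$ prints a skewed set when started in that state. Classically this is immediate. Quantumly, as in [6], the probability equals $\operatorname{Tr}(F\rho)$, where $F$ is a positive semidefinite operator and $\rho$ is the memory state at the start of the segment. Since $\rho\preceq\mathrm{Id}$, it is at most $\operatorname{Tr}F$, which is the stated sum.

Average over the input and apply Lemma 5. Since $J\le n^2\le2^{2M}$, the probability that any $O_j$ is skewed is at most
$$J\cdot2^M\cdot4\cdot2^{-4M}\le4/n.$$

**Adding the signs.** On a correct run, every dependency is printed exactly once, so $O_1,\dots,O_J$ partition $D$. If none of them is skewed, then
$$\chi(D)=\sum_{j}\chi(O_j)\le\frac\delta2|D|+JN\le\frac34\delta\nu^2.$$
By Lemma 4(b), this has probability at most $1/q^2$. The algorithm therefore succeeds with probability at most $4/n+1/q^2<1/2$, a contradiction.

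Hence the number of probes exceeds
$$J\ell\ge\frac{\delta\nu^2}{128}\cdot\frac kN\cdot w^\theta\ge\frac{n^2}{\Gamma}\Big(\frac mM\Big)^\theta.$$
Taking $c_0$ large enough completes the proof. □
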